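# Stochastic Programming with Stable Distributions: Gaussian Rates Without a Variance

Claude

*Autonomous unpublished manuscript*

We consider stochastic programs whose data follow an unknown multivariate α-stable law, $1<\alpha\le2$, from which $n$ independent observations are available. For $\alpha<2$, empirical approximations may converge as slowly as $n^{-(1-1/\alpha)}$. We show that this loss can be avoided without smoothness conditions on the spectral measure. For Lipschitz models with compact feasible sets, we construct a discrete distribution whose minimal information distance to the true law is $O((\log n/n)^{1/2})$ with high probability. For linear two-stage models with fixed complete recourse and deterministic recourse costs, the solution can be estimated at the same rate, assuming quadratic growth at a unique solution and a nondegenerate second-stage right-hand side there. For the portfolio of $s$ assets with minimal risk, the minimax relative excess risk is $\min\{1,\sqrt{s/n},s/((\alpha-1)n)\}$, up to absolute constants. For α bounded away from 1, this order is attained by one linear program and logarithmically many convex quadratic programs. For long-only portfolios of assets with bounded risks, we also determine the minimax order of the absolute excess risk for each fixed α. It changes at $s=n^{1/\alpha}$.

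*Key words.* Stochastic programming, probability metrics, stable distributions, two-stage models, stable portfolios, minimax rates.

## 1. Introduction

Many decision problems under uncertainty have the form
$$\min\Big\{F(x):=\int_{\mathbb R^s} f(\xi,x)\,\mu(d\xi):\ x\in X\Big\},\tag{1}$$
where $X\subset\mathbb R^m$ is nonempty and compact, and μ is known only through independent observations $\xi_1,\dots,\xi_n$. We write $v$ for the optimal value, $x_*$ for a solution and $\Delta(x)=F(x)-v$ for the excess cost.

Rachev and Römisch (2002) proved that optimal values and solutions are stable with respect to the *minimal information (m.i.) metric*
$$d_{\mathcal F}(\mu,\nu)=\sup_{x\in X}\Big|\int f(\xi,x)\,(\mu-\nu)(d\xi)\Big|.$$
For uniformly bounded integrands satisfying an entropy condition, they deduced that empirical optimal values converge in the Ky Fan metric at the rate
$$\varepsilon_n:=(\log n/n)^{1/2}.$$
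Their last section turns to α-stable asset returns. Such data are unbounded and, for $\alpha<2$, have no variance. The empirical approximation can then be very slow.

**Example 1.1.** Let $\xi^1,\xi^2$ be independent α-stable variables, $1<\alpha<2$, symmetric about 0 and 1, respectively. The integrand $f(\xi,x)=-x\xi^1+|\xi^2-x|$ defines a linear two-stage model on $X=[0,2]$ with $x_*=1$. Its empirical solution is a sample quantile of $\xi^2$ of level $(1+a_n)/2$, where $a_n$ is the sample mean of $\xi^1$. Since $a_n$ is distributed as $n^{1/\alpha-1}\xi^1$, the error has the order $n^{1/\alpha-1}$. For $\alpha=1.2$ this is $n^{-1/6}$.

We ask whether this loss is inherent in the stable model. Parametric statistics does not settle the question, because the dependence structure of a stable vector is an arbitrary measure on the sphere. We answer it in three steps.

The *first step* replaces a Lipschitz integrand by a function of two observations that has the same mean and a finite variance. The construction needs only the index and the mean of μ. It yields the rate $\varepsilon_n$ in the m.i. metric (Theorem 3.2).

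The *second step* concerns solutions, for which the m.i. metric gives only $\varepsilon_n^{1/2}$ under quadratic growth. For linear two-stage models, we bound the variance of increments of the new integrand by the curvature of $F$. This gives the rate $\varepsilon_n$ for solutions under assumptions (A1)–(A3) below (Theorem 4.4). The result covers Example 1.1 and mean–CVaR portfolios with nondegenerate returns of unknown mean and skewness.

The *third step* treats the minimal risk portfolio problem of Rachev and Römisch. We find its minimax rate in $n$, $s$ and α simultaneously (Theorem 5.3), treat very large numbers of assets (Theorem 5.4), and give an algorithm based on convex programming (Theorem 5.5).

All results assume that μ is exactly stable. In the first two steps, the constants depend on the model and on μ, and the estimators use a grid of $O(n^m)$ points.

Earlier work on stochastic programs with heavy tails mostly uses moment conditions. Oliveira and Thompson (2023) treat finite variances, and Kaňková and Houda (2015) obtain slower empirical rates for stable data. If only a moment of order $p\in(1,2)$ is known, no estimator of a mean improves on $n^{-(1-1/p)}$ (Devroye et al. 2016). Portfolio estimation error is studied by Kan and Zhou (2007) for Gaussian returns, by Fonseca (2026) for heavy tails with finite variance, and by Zhou and Yuan (2026) for elliptical models.

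For stable portfolios, the usual approach is to estimate the spectral measure (Cheng and Rachev 1995, Nolan et al. 2001). Along this route, Rachev and Römisch state the rate $\varepsilon_n^{1/2}$ for solutions. The closest bounds with explicit dimension that we know come from stable sketches for $\ell_\alpha$ regression. For relative error ε, the median method of Indyk (2006) uses about $s/\varepsilon^2$ observations and exhaustive search, while the convex method of Li et al. (2023) uses $s\log s/\mathrm{poly}(\varepsilon)$ observations. Musco et al. (2022) obtain about $s/\varepsilon$ when the rows of the regression problem, that is, the atoms of the spectral measure, can be selected directly.

Several tools are borrowed. Our transformation is a kind of Richardson extrapolation, and its building block resembles the kernel of energy statistics (Székely and Rizzo 2013). Fan (2006) compared sums with single observations to estimate α. We use medians of means (Nemirovski and Yudin 1983) in the min-max form of Lecué and Lerasle (2020), and the exponential weighting and volume arguments of Catoni (2007) and Audibert and Catoni (2011). The function γ in §5 and the idea of iterative refinement are taken, in essence, from Adil et al. (2019).

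Section 2 collects preliminaries. The three steps are carried out in §§3, 4 and 5.

## 2. Stable distributions and auxiliary estimates

We use standard facts from Samorodnitsky and Taqqu (1994). Write $|\cdot|$ for the Euclidean norm and $\xi=\bar\xi+Z$ with $\mathbb EZ=0$. Then
$$|\mathbb Ee^{i\langle x,\xi\rangle}|=e^{-r(x)},\qquad r(x)=\int|\langle x,z\rangle|^\alpha\,\Gamma(dz),$$
where the spectral measure Γ is a finite measure on the unit sphere. Independent copies of $Z$ satisfy
$$aZ_1+a'Z_2\overset d=(a^\alpha+a'^\alpha)^{1/\alpha}Z\qquad(a,a'\ge0).\tag{2}$$
We put $q=2^{1/\alpha}<2$. For all $t>0$,
$$\mathbb E\min\{|Z|^2,t^2\}\le Ct^{2-\alpha},\qquad \mathbb P(|Z|>t)\le Ct^{-\alpha}.\tag{3}$$

A stable vector is *nondegenerate* if it is not carried by a hyperplane. It then has a bounded continuous density, which is positive everywhere because $\alpha>1$ (Taylor 1967). By Fourier inversion, the density of $AZ$ depends continuously on the matrix $A$, in the uniform norm, as long as $AZ$ is nondegenerate.

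A *standard* variable $S$ has characteristic function $e^{-|t|^\alpha}$. It can be written as $\sqrt{2R}\,G$, where $G$ is standard normal and $R>0$ is independent of $G$ with $\mathbb Ee^{-tR}=e^{-t^{\alpha/2}}$.

In §§2–4, μ is not a point mass and $n$ is large. Positive constants $c,C$ may depend on μ and the model.

**Lemma 2.1.** *There are estimators $b\in\mathbb R^s$ and $p\in[1,2)$, based on $\lfloor n/2\rfloor$ observations, such that $|b-\bar\xi|+|p-q|\le C\varepsilon_n$ with probability at least $1-C/n$.*

**Proof.** Let $Q_j$ and $Q_j'$ be the quantile functions of the $j$th coordinates of $\xi_1$ and $\xi_1+\xi_2$. By (2), $Q_j'=2\bar\xi_j+q(Q_j-\bar\xi_j)$. Hence
$$q=\frac{\sum_j(Q_j'(3/4)-Q_j'(1/4))}{\sum_j(Q_j(3/4)-Q_j(1/4))},\qquad \bar\xi_j=\frac{Q_j'(1/2)-qQ_j(1/2)}{2-q}.$$
Insert sample quantiles, using disjoint pairs for $Q_j'$. Take $p=1$ if the first ratio is undefined or lies outside $[1,2)$. Each coordinate is constant or has a positive continuous density. The Dvoretzky–Kiefer–Wolfowitz inequality therefore bounds all quantile errors by $C\varepsilon_n$ with the stated probability. □

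Given $\lfloor n/4\rfloor$ independent copies of a variable $V$, form $\lceil8(2m+1)\log n\rceil$ blocks of equal maximal size. Let $\operatorname{mom}(V)$ be a median of the block averages. The inequalities of Chebyshev and Hoeffding give
$$\mathbb P\big(|\operatorname{mom}(V)-\mathbb EV|>C\varepsilon_n\sqrt{\operatorname{Var}V}\big)\le n^{-2m-1}.\tag{4}$$

## 3. Approximation in the minimal information metric

For a Lipschitz function $g$, define the mixed difference
$$D_g(a;u,u')=g(a+u+u')-g(a+u)-g(a+u')+g(a).$$
For $b\in\mathbb R^s$ and $p\in[1,2)$, put
$$Kg(\xi_1,\xi_2)=g(b)-\sum_{k\ge0}2^{-k-1}D_g\big(b;\,p^k(\xi_1-b),\,p^k(\xi_2-b)\big).\tag{5}$$
In the next lemma and in Proposition 4.3, $(b,p)$ is fixed. We set $e=\bar\xi-b$ and assume
$$\theta:=|e|+|p-q|\le(2-q)/2.$$
In particular, $\sum_k2^{-k-1}p^k=1/(2-p)\le C$.

**Lemma 3.1.** *If $g$ has Lipschitz constant $L$, then $\operatorname{Var}Kg\le CL^2$ and $|\mathbb EKg-\mathbb Eg(\xi)|\le CL\theta$.*

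**Proof.** Since $|D_g(a;u,u')|\le2L\min\{|u|,|u'|\}$, we have
$$|Kg-g(b)|\le CL\min\{|\xi_1-b|,|\xi_2-b|\}.$$
By (3) and independence, this minimum exceeds $t$ with probability at most $Ct^{-2\alpha}$. As $2\alpha>2$, the variance bound follows.

Put $G(a,t)=\mathbb Eg(a+tZ)$ and
$$G_k=G(\bar\xi+(p^k-1)e,\ p^k),\qquad G_k'=G(\bar\xi+(2p^k-1)e,\ p^kq).$$
By (2), $\mathbb EKg=\sum_k2^{-k-1}(2G_k-G_k')$. Since $G_0=\mathbb Eg(\xi)$, this gives
$$\mathbb EKg-\mathbb Eg(\xi)=\sum_{k\ge0}2^{-k-1}(G_{k+1}-G_k').\tag{6}$$
The arguments of $G_{k+1}$ and $G_k'$ differ by $p^k((p-2)e,\ p-q)$. Thus $|G_{k+1}-G_k'|\le CLp^k\theta$, and summation completes the proof. □

**Theorem 3.2.** *Let μ be α-stable with $1<\alpha\le2$. Assume that $f(\cdot,x)$ is Lipschitz uniformly in $x\in X$ and that $F$ is Lipschitz on the compact set $X$. Then there is a finitely supported probability measure $\nu_n$, determined by $f$, $X$ and the observations, such that*
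$$\mathbb P\big(d_{\mathcal F}(\mu,\nu_n)>C\varepsilon_n\big)\le C/n.$$

**Proof.** Compute $(b,p)$ from the first half of the sample. Condition on this half, and suppose that the event of Lemma 2.1 occurs. Let $X_n\subset X$ be a $1/n$-net with at most $Cn^m$ points. Using disjoint pairs from the second half, put $\widehat F(x)=\operatorname{mom}(Kf(\cdot,x))$ for $x\in X_n$. Extend $\widehat F$ to $X$ by nearest net points. Lemma 3.1, (4) and a union bound give $\sup_X|\widehat F-F|\le C\varepsilon_n$ with probability at least $1-C/n$.

Enumerate the probability measures with finitely many rational atoms and rational weights. They approximate μ in the Kantorovich metric. Hence the infimum over them of $\sup_X|\int f(\xi,x)\nu(d\xi)-\widehat F(x)|$ is at most $\sup_X|F-\widehat F|$. Let $\nu_n$ be the first one that attains this infimum within $1/n$. Then $d_{\mathcal F}(\mu,\nu_n)\le2\sup_X|F-\widehat F|+1/n$. □

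In particular, the optimal value under $\nu_n$ converges at the rate $\varepsilon_n$ in the Ky Fan metric. The proof applies simultaneously to finitely many integrands, so the m.i. metric may also include Lipschitz expectation constraints.

## 4. Solutions of linear two-stage models

Let
$$f(\xi,x)=\langle c_0,x\rangle+\Phi(y(\xi,x)),\qquad y(\xi,x)=h(\xi)-T(\xi)x\in\mathbb R^d,$$
where $h$ and $T$ are affine and $\Phi(y)=\inf\{\langle c_0',z\rangle:Wz=y,\ z\ge0\}$. The matrix $W$ and the costs are deterministic. Define the matrix $A(x)$ by $y(\xi+z,x)=y(\xi,x)+A(x)z$. We assume:

**(A1)** $X$ is compact and convex, and Φ is finite on $\mathbb R^d$.

**(A2)** $\Delta(x)\ge c|x-x_*|^2$ for all $x\in X$.

**(A3)** The random vector $y(\xi,x_*)$ is nondegenerate in $\mathbb R^d$.

Under (A1), Theorem 3.2 applies. By duality, $\Phi(y)=\max_i\langle\pi_i,y\rangle$, where the $\pi_i$ are the vertices of the dual polytope. Let $P_j$ range over the $(d-1)$-dimensional cones along which two linearity regions of Φ meet. Let $n_j$ be the jump of $\nabla\Phi$ across $P_j$, and let $\sigma_j$ be surface measure on $P_j$. The distributional Hessian of Φ is $\sum_j|n_j|^{-1}n_jn_j^\top\sigma_j$. Put $\omega(\tau)=\min\{\tau,1-\tau\}$.

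**Lemma 4.1.** *For all $a,u,u'\in\mathbb R^d$,*
$$D_\Phi(a;u,u')^2\le C\sum_j\langle n_j,u\rangle^2\int_0^1\omega(\tau)\,\mathbf 1\{\operatorname{dist}(a+\tau u,P_j)\le|u'|\}\,d\tau.$$

**Proof.** Fix $u,u'$, and let $I_j\subset[0,1]$ be the set on which the $j$th indicator equals 1. For almost every $a$,
$$D_\Phi(a;u,u')=\int_0^1\langle\nabla\Phi(a+\tau u+u')-\nabla\Phi(a+\tau u),u\rangle\,d\tau.$$
For almost every $(a,\tau)$, the segment from $a+\tau u$ to $a+\tau u+u'$ avoids all faces of dimension at most $d-2$ and crosses each $P_j$ at most once. The difference of gradients is then a sum of $\pm n_j$ over the cones crossed. Hence
$$|D_\Phi(a;u,u')|\le\sum_j|\langle n_j,u\rangle|\,|I_j|.$$
This extends to every $a$, since the left side is continuous and the right side is upper semicontinuous. Now square, and use $|I|^2\le4\int_I\omega$ for measurable $I\subset[0,1]$. □

By (A3), there is a compact convex neighbourhood $X'$ of $x_*$ in $X$ on which $A(x)Z$ is nondegenerate. For distinct $x,x'\in X'$, write
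$$u=x'-x,\qquad\delta=|u|,\qquad x_\tau=x+\tau u,\qquad U=(A(x')-A(x))Z.$$
Let $\Phi_\epsilon$ be a mollification of Φ with radius $\epsilon\le1$, and let $k_j$ be the corresponding mollification of $\sigma_j$. The expected second derivative of $\tau\mapsto\Phi_\epsilon(y(\xi,x_\tau))$ is
$$H_\epsilon(\tau)=\sum_j|n_j|^{-1}\,\mathbb E\big[\langle n_j,T(\xi)u\rangle^2\,k_j(y(\xi,x_\tau))\big]\in[0,\infty].$$
Taylor's formula and Tonelli's theorem give
$$\lim_{\epsilon\to0}\int_0^1\omega H_\epsilon\,d\tau=F(x)+F(x')-2F(x_{1/2})\le\Delta(x)+\Delta(x').\tag{7}$$
The curvature of $F$ can be infinite when large jumps of $Z$ run along a cone $P_j$. The next lemma lets us use the curvature as an upper bound without having to bound it.

**Lemma 4.2.** *Uniformly in $x,x'\in X'$, $\tau\in[0,1]$, $\epsilon\le1$ and $B\ge2$,*
$$\mathbb E\big[\langle n_j,U\rangle^2\,\mathbf 1\{\operatorname{dist}(A(x_\tau)Z,P_j)\le B\}\big]\le CB^{2-\alpha}\big(H_\epsilon(\tau)+\delta^2\big).$$

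**Proof.** Put $A=A(x_\tau)$ and write $\langle n_j,U\rangle=\lambda(Z)$. The linear form λ has norm at most $C\delta$, and $|\langle n_j,T(\xi)u\rangle+\lambda(Z)|\le C\delta$. Let $N=\lfloor B^\alpha/2\rfloor\ge B^\alpha/4$. By (2), we may write $Z$ as an independent sum
$$Z=Z^1+\dots+Z^N+Z'+Z'',$$
where $Z^i\overset d=Z/B$ and $Z',Z''\overset d=\kappa Z$ with $\kappa^\alpha\in[1/4,1/2]$. For a large constant Λ, consider the events
$$G_i=\{\operatorname{dist}(AZ^i,P_j)\le1,\ |\lambda(Z^i)|>4\Lambda\delta\},$$
$$E_i=\{|\lambda(Z-Z^i)|\le\Lambda\delta,\ \ |\lambda(Z^l)|\le4\Lambda\delta\text{ for all }l\ne i\}.$$
The events $G_i\cap E_i$ are disjoint. On $G_i\cap E_i$ we have $|\langle n_j,T(\xi)u\rangle|\ge|\lambda(Z^i)|/2$.

Let $\mathbb B$ be the ball about 0 of radius $3+\max_{X'}|y(\bar\xi,\cdot)|$. We claim that the measure $\mathbb P(E_i,\ A(Z-Z^i)\in\cdot\,)$ has density at least $c$ on $\mathbb B$.

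Indeed, $Z-Z^i\overset d=\kappa'Z$ with $\kappa'^\alpha\in[1/2,1]$. By positivity and compactness, $A(Z-Z^i)$ has density at least $2c$ on $\mathbb B$, with $c$ independent of Λ. The complement of $E_i$ is covered by
$$\{\max_{l\neq i}|\lambda(Z^l)|>4\Lambda\delta\},\qquad\{|\lambda(Z-Z^i-Z')|>\Lambda\delta/2\},\qquad\{|\lambda(Z')|>\Lambda\delta/2\}.$$
By (3), each of these events has probability at most $C\Lambda^{-\alpha}$. The first two do not involve $Z'$, and the third does not involve $Z''$. Since $AZ'$ and $AZ''$ have uniformly bounded densities, the three events contribute at most $C\Lambda^{-\alpha}$ to the density of $A(Z-Z^i)$. The claim follows by fixing Λ large.

Now condition on $Z^i$ and suppose that $G_i$ occurs. The set $y(\bar\xi,x_\tau)+AZ^i+\mathbb B$ contains a ball of radius 2 about some $y_0\in P_j$. Since $y_0+P_j\subset P_j$, the integral of $k_j$ over this ball is at least $\sigma_j(\{|y|\le1\})>0$. Together with the claim, this yields
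$$H_\epsilon(\tau)\ge cN\,\mathbb E[\lambda(Z^1)^2\mathbf 1_{G_1}]\ge cB^{\alpha-2}\,\mathbb E\big[\lambda(Z)^2\,\mathbf 1\{\operatorname{dist}(AZ,P_j)\le B,\ |\lambda(Z)|>4\Lambda\delta B\}\big].$$
Finally, $\mathbb E[\lambda(Z)^2\mathbf 1\{|\lambda(Z)|\le4\Lambda\delta B\}]\le C\delta^2B^{2-\alpha}$ by (3). □

**Proposition 4.3.** *Assume (A1)–(A3). For $x,x'\in X$, let $g=f(\cdot,x')-f(\cdot,x)$. Then*
$$\operatorname{Var}Kg\le C(\Delta(x)+\Delta(x')),\qquad|\mathbb EKg-\mathbb Eg(\xi)|\le C\theta\,(\Delta(x)+\Delta(x'))^{1/2}.$$

**Proof.** If one of the points lies outside $X'$, then $\Delta(x)+\Delta(x')\ge c$, and Lemma 3.1 suffices. Let $x,x'\in X'$. By (A2), $\delta^2\le C(\Delta(x)+\Delta(x'))$.

*Variance.* By positive homogeneity of Φ, the $k$th mixed difference in (5) for $f(\cdot,x)$ equals $p^kD_\Phi(a;y_1,y_2)$, where $a=p^{-k}y(b,x)$ and $y_i=A(x)(Z_i+e)$. On passing to $x'$, the point $a$ changes by $O(\delta)$ and $y_i$ changes by $U_i+O(\delta)$. Here $U_i=(A(x')-A(x))Z_i$, and the $O(\delta)$ terms are deterministic. Up to an error of at most $C\delta$, the change in $D_\Phi$ is therefore
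$$D_\Phi(a+y_1;U_1,y_2)+D_\Phi(a+y_2;U_2,y_1+U_1).$$
In the first term, $a+y_1+\tau U_1=A(x_\tau)Z_1+O(1)$ and $|y_2|\le C(1+|Z_2|)$. Apply Lemma 4.1. Then apply Lemma 4.2 conditionally on $Z_2$, with $B=C(1+|Z_2|)$. The second moment of the first term is at most
$$C\,\mathbb E(1+|Z_2|)^{2-\alpha}\Big(\int_0^1\omega H_\epsilon\,d\tau+\delta^2\Big).$$
The expectation is finite because $2-\alpha<\alpha$. The second term is treated in the same way, with $Z_1$ and $Z_2$ exchanged. Now use (7), and sum over $k$ by Minkowski's inequality.

*Bias.* We use (6). Let $(a,t)$ and $(a',t')$ be the arguments of $G_{k+1}$ and $G_k'$. Then
$$t,t'\in[p^k,2p^k],\qquad|a|,|a'|\le Cp^k,\qquad|a-a'|+|t-t'|\le p^k\theta.$$
Since $\nabla\Phi$ is homogeneous of degree zero,
$$G(a,t)=\langle c_0,u\rangle-\int_0^1\mathbb E\big\langle\nabla\Phi(z+A(x_\tau)Z),\,T(a+tZ)u\big\rangle\,d\tau,\qquad z=y(a,x_\tau)/t.$$
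The vector $T(a+tZ)u$ has norm at most $C\delta p^k(1+|Z|)$. On passing to $(a',t')$, it changes by at most $C\theta\delta p^k(1+|Z|)$, while $z$ moves to a point $z'$ with $|z-z'|\le C\theta$. Moreover,
$$\mathbb E\big[(1+|Z|)\,|\nabla\Phi(z+A(x_\tau)Z)-\nabla\Phi(z'+A(x_\tau)Z)|\big]\le C|z-z'|.$$
To see this, note that the gradients differ only if $A(x_\tau)Z$ lies in one of finitely many slabs of width $2|z-z'|$. Write $Z=(Z_1+Z_2)/q$, so that $|Z|\le|Z_1|+|Z_2|$. Given either summand, each slab has probability at most $C|z-z'|$, by nondegeneracy.

Thus $|G_{k+1}-G_k'|\le C\theta\delta p^k$, and (6) bounds the bias by $C\theta\delta$. □

**Theorem 4.4.** *Let μ be α-stable with $1<\alpha\le2$, and assume (A1)–(A3). There is an estimator $\hat x\in X$, which uses no knowledge of α, $\bar\xi$ or Γ, such that with probability at least $1-C/n$,*
$$F(\hat x)-v\le C\,\frac{\log n}n\qquad\text{and}\qquad|\hat x-x_*|\le C\Big(\frac{\log n}n\Big)^{1/2}.$$

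**Proof.** Take $(b,p)$ and $X_n$ as in Theorem 3.2. For $x,x'\in X_n$, let $\widehat D(x,x')=\operatorname{mom}\big(K(f(\cdot,x)-f(\cdot,x'))\big)$. Let $\hat x$ minimize $\max_{x'\in X_n}\widehat D(x,x')$ over $X_n$.

By Lemma 2.1, Proposition 4.3 and (4), with probability at least $1-C/n$ all pairs in $X_n$ satisfy
$$|\widehat D(x,x')-\Delta(x)+\Delta(x')|\le C\varepsilon_n(\Delta(x)+\Delta(x'))^{1/2}\le\tfrac12(\Delta(x)+\Delta(x'))+C'\varepsilon_n^2.$$
Choose $x^\circ\in X_n$ with $\Delta(x^\circ)\le C/n$. Then
$$\tfrac12\Delta(\hat x)-C\varepsilon_n^2\le\widehat D(\hat x,x^\circ)\le\max_{x'}\widehat D(x^\circ,x')\le C\varepsilon_n^2.$$
The distance bound follows from (A2). □

**Remark 4.5.** Conditions (A2) and (A3) often hold automatically. Assume (A1), let μ be nondegenerate, and let $A(x)$ have rank $d$ on $X$. Suppose that for each $x\in X$ and each unit vector $u$ parallel to $X$, there are $j$ and $\xi_0$ with
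$$y(\xi_0,x)\in P_j,\qquad\langle n_j,T(\xi_0)u\rangle\ne0.$$
Integration over a small ball about $\xi_0$ bounds $H_\epsilon/\delta^2$ from below for small ε, locally uniformly in $(x,u)$. Compactness and (7) then give (A2).

An example is the mean–CVaR problem on the simplex, with the auxiliary variable $t$ in a compact interval. Here $y=-\langle x,\xi\rangle-t$ and $f=(1+\kappa)t+\kappa y+\max\{y,0\}/\beta$, where β is the tail probability and κ weights the mean. The condition could fail only in a direction proportional to $(x,t)$, and the budget constraint excludes such directions.

**Remark 4.6.** At this confidence level, $\varepsilon_n$ cannot be improved uniformly over translates of μ. Take $f=|\xi-x|$, $X=[-1,1]$ and $\xi=a+S$. Since $\mathbb ER^{-1}<\infty$, the Kullback–Leibler divergence between $S$ and $a+S$ is at most $Ca^2$. Choose $a=c\varepsilon_n$ with $c$ small. By the Bretagnolle–Huber inequality (Tsybakov 2009), every estimator of $x_*$ errs by at least $a/2$ with probability at least $n^{-1/4}/4$ under one of the two laws.

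## 5. Stable portfolios with minimal risk

Now $m=s$, and the objective is the risk $r(x)$ on a compact convex set $X$. Rachev and Römisch take the standard simplex $\Sigma_s$, whose vertices we denote by $\mathbf e_j$. Put
$$v=\min_Xr,\qquad\Delta(x)=r(x)-v,\qquad\|x\|=r(x)^{1/\alpha}.$$
The *relative excess risk* is $\mathcal E(x)=\Delta(x)/r(x)\in[0,1]$, with $0/0=0$. In §§5.1 and 5.2, all constants are absolute.

Differences of two observations have characteristic function $e^{-2r}$. For the upper bounds we may therefore assume, at the cost of constant factors, that we have two independent samples of size $n$ from a vector $Z$ with characteristic function $e^{-r}$.

### 5.1. Variance and curvature

Let $w(y)=e^{-y^2/2}$ and $g(y,t)=t^2\max\{|y|,|t|\}^{\alpha-2}$, with $g(0,0)=0$. Define
$$\gamma(x,u)=\int g(\langle x,z\rangle,\langle u,z\rangle)\,\Gamma(dz).$$
For $0\le\vartheta\le1$, the following inequalities hold pointwise under the integral:
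$$\begin{gathered}\vartheta^2\gamma(x,u)\le\gamma(x,\vartheta u)\le\vartheta^\alpha\gamma(x,u),\qquad r(u)-r(x)\le\gamma(x,u)\le r(u),\\ \gamma(x+u,u)\le2\gamma(x,u),\qquad\gamma(x,u+u')\le2\gamma(x,u)+2\gamma(x,u').\end{gathered}\tag{8}$$
For the last one, note that $\sqrt{g(y,t)}$ is increasing and concave in $|t|$.

**Lemma 5.1.** *Let $Y=\langle x,Z\rangle$ and $U=\langle u,Z\rangle$. Then*
$$\tfrac14(\alpha-1)\gamma(x,u)\le r(x+u)-r(x)-\langle\nabla r(x),u\rangle\le4\gamma(x,u),\tag{9}$$
$$c\,e^{-r(x)}\min\{1,\gamma(x,u)\}\le\mathbb E\big[w(Y)\min\{U^2,1\}\big]\le C\gamma(x,u).\tag{10}$$

**Proof.** Put $\chi(y)=\operatorname{sign}(y)|y|^{\alpha-1}$, so that $|\chi(y)-\chi(y')|\le2|y-y'|^{\alpha-1}$. We have
$$|y+t|^\alpha-|y|^\alpha-\alpha\chi(y)t=\alpha(\alpha-1)t^2\int_0^1(1-\tau)|y+\tau t|^{\alpha-2}d\tau.$$
This is at least $(\alpha-1)g(y,t)/4$. If $|t|\le|y|/2$, it is at most $2g(y,t)$. Otherwise the Hölder estimate for χ bounds it by $2|t|^\alpha\le4g(y,t)$. Integration gives (9).

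Let $G$ be standard normal, so that $w(y)=\mathbb E\cos(Gy)$. For real $a$, convexity gives
$$\begin{aligned}\mathbb E[\cos(aY)(1-\cos U)]&=e^{-r(ax)}-\tfrac12e^{-r(ax+u)}-\tfrac12e^{-r(ax-u)}\\&\le\tfrac12r(ax+u)+\tfrac12r(ax-u)-r(ax).\end{aligned}$$
The even function $\phi_y(t)=\mathbb E|Gy+t|^\alpha$ satisfies $\phi_y(t)-\phi_y(0)\le4|t|^\alpha$, by the scalar form of (9). For $y\ne0$, Gaussian integration by parts gives
$$\phi_y''(t)=\alpha y^{-1}\mathbb E[G(\chi(Gy+t)-\chi(t))]\le4|y|^{\alpha-2}.$$
Thus $\phi_y(t)-\phi_y(0)\le4g(y,t)$. Averaging over $a=G$ yields $\mathbb E[w(Y)(1-\cos U)]\le4\gamma(x,u)$. Replace $u$ by an independent Gaussian multiple of $u$, and use (8), to get $\mathbb E[w(Y)(1-w(U))]\le8\gamma(x,u)$. This proves the upper bound in (10).

For the lower bound, weak approximation allows us to take a finite sum $\Gamma=\sum_ja_j\delta_{z_j}$. Then $Z\overset d=\sum_ja_j^{1/\alpha}\sqrt{2R_j}\,G_jz_j$. Given the $R_j$, the variables $Y,U$ are centered normal with variances $2Q(x),2Q(u)$, where $Q(x)=\sum_ja_j^{2/\alpha}R_j\langle x,z_j\rangle^2$.

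The events $\{Y^2\le2Q(x)\}$ and $\{U^2\ge Q(u)/2\}$ have conditional probabilities at least $0.68$ and $0.61$. Both occur with conditional probability at least $1/4$. Hence
$$\mathbb E[w(Y)\min\{U^2,1\}]\ge\tfrac18\mathbb E\big[e^{-Q(x)}-e^{-Q(x)-Q(u)}\big]\ge\tfrac18e^{-r(x)}\big(1-e^{-\gamma(x,u)/3}\big).$$
The last step uses the Laplace transform of $R_j$ and $(y^2+t^2)^{\alpha/2}-|y|^\alpha\ge g(y,t)/3$. □

**Proposition 5.2.** *Let $f_x(z)=w(\langle x_*,z\rangle)-w(\langle x,z\rangle)$. If $x\in X$ and $r(x)\le64^2$, then*
$$c_1\Delta(x)\le\mathbb Ef_x(Z)\le\Delta(x),\qquad\mathbb Ef_x(Z)^2\le\min\{1,\,C_1\Delta(x)/(\alpha-1)\}.$$

**Proof.** The first assertion follows from $\mathbb Ew(\langle x,Z\rangle)=\mathbb E\exp(-|G|^\alpha r(x))$. Since $\sqrt w$ is 1-Lipschitz with values in $[0,1]$,
$$(w(y+t)-w(y))^2\le2(w(y)+w(y+t))\min\{t^2,1\}.$$
By (8) and (10), $\mathbb Ef_x^2\le C\gamma(x_*,x-x_*)$. Now use (9), the optimality condition $\langle\nabla r(x_*),x-x_*\rangle\ge0$, and $|f_x|\le1$. □

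We take $c_1\le1\le C_1$ and put $c_2=c_1/(2C_1)$.

The first sample is used to fix the scale. Let $M(x)$ be the lower sample median of $|\langle x,Z\rangle|$. The density of $S$ is at most $1/\pi$, so $\mathbb P(|S|\le1/2)\le1/\pi$. The truncation inequality for characteristic functions gives $\mathbb P(|S|>8)\le1/4$.

Slabs form a Vapnik–Červonenkis class of index $O(s)$. For $n\ge Cs$, their empirical probabilities are therefore uniformly accurate to $1/8$ on an event $\Omega_0$ of probability at least $1-Ce^{-cn}$ (van der Vaart and Wellner 1996). On $\Omega_0$,
$$\tfrac12\|x\|\le M(x)\le8\|x\|\qquad\text{for all }x\in\mathbb R^s.\tag{11}$$

We also use a volume estimate. Let $\psi\ge0$ be measurable, let $\varepsilon,a>0$, and suppose that $\operatorname{vol}\{\psi\le j\varepsilon\}\le j^s\operatorname{vol}\{\psi\le\varepsilon\}$ for all integers $j\ge1$. Summing over level sets gives
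$$\int e^{-as\psi/\varepsilon}\le\Big(\sum_{j\ge1}je^{-a(j-1)}\Big)^s\operatorname{vol}\{\psi\le\varepsilon\}.\tag{12}$$

### 5.2. Minimax rates

Below, infima range over all $X$-valued estimators based on $n$ observations. The estimators may depend on α.

**Theorem 5.3.** *For $s\ge2$, $n\ge1$ and $\alpha\in(1,2]$, put*
$$\rho=\min\Big\{1,\ \sqrt{\frac sn},\ \frac s{(\alpha-1)n}\Big\}.$$
*For $X=\Sigma_s$, with the supremum taken over all α-stable laws on $\mathbb R^s$,*
$$c\rho\le\inf_{\hat x}\sup_\mu\mathbb E\,\mathcal E(\hat x)\le C\rho.$$
*The upper bound holds for every compact convex $X$.*

**Proof.** *Upper bound.* We may assume that $n/s$ exceeds a large constant. Condition on a first sample in $\Omega_0$; the complement contributes at most $Cs/n\le C\rho$. If $\min_XM=0$, a minimizer of $M$ has zero risk, and we return it.

Otherwise divide all data by $\min_XM$. In these units, $1/8\le\|x_*\|\le2$. By (11), the set $X_0=\{x\in X:M(x)\le32\}$ contains $\{x\in X:\Delta(x)\le1/64\}$, and $r\le64^2$ on $X_0$.

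Put $\beta=\max\{c_2(\alpha-1),\sqrt{s/n}\}$ and $\varepsilon=s/(\beta n)\le1/64$. Use Lebesgue measure on the affine hull of $X$. Let $\hat x$ be the mean of the probability density on $X_0$ proportional to
$$\exp\Big(\beta\sum_{i=1}^nw(\langle x,Z_i\rangle)\Big),$$
where the $Z_i$ form the second sample. Proposition 5.2 and $e^{-t}\le1-t+t^2$ for $|t|\le1$ give
$$\mathbb Ee^{-\beta f_x(Z)}\le\exp(-c_1\beta\Delta(x)/2+s/n)\qquad(x\in X_0).\tag{13}$$
The term $s/n$ can be omitted when $\beta=c_2(\alpha-1)$.

Put $\kappa=c_1s/(4\varepsilon)$ and
$$I(t)=\int_{X_0}\exp\Big(t\Delta(x)-\beta\sum_if_x(Z_i)\Big)dx.$$
Convexity of Δ and Jensen's inequality give $\kappa\Delta(\hat x)\le\log I(\kappa)-\log I(0)$.

Let $B=\{x\in X:\Delta(x)\le\varepsilon\}$. By convexity, $\{x\in X:\Delta(x)\le j\varepsilon\}\subset x_*+j(B-x_*)$. So (12) and (13) imply $\mathbb EI(\kappa)\le C^s\operatorname{vol}B$. Jensen's inequality on $B$ gives
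$$\mathbb E\log I(0)\ge\log\operatorname{vol}B-\beta n\varepsilon=\log\operatorname{vol}B-s.$$
Hence $\mathbb E\Delta(\hat x)\le Cs/\kappa\le C\rho$. Finally, $\mathcal E\le64\Delta$.

*First lower bound.* Take $k\le s/2$ disjoint blocks of $l=\lfloor s/k\rfloor$ coordinates. Choose independently a uniform index $J_i$ in each block. For $\vartheta\in(0,1]$, put
$$a=(1-\vartheta)\mathbf e_1+\frac\vartheta k\sum_i\mathbf e_{J_i}.$$
Let $S,V_1,\dots,V_s$ be independent standard variables. For $\Lambda>0$, set
$$\xi=\Lambda V+(S-\Lambda\langle a,V\rangle)(1,\dots,1).$$
Given $J$, the risk on $\Sigma_s$ is $r(x)=1+\Lambda^\alpha\sum_j|x_j-a_j|^\alpha$.

Put $\eta=(\Lambda\vartheta)^\alpha k^{1-\alpha}$. The observation is a fixed function of $V$ and $W=S-(\Lambda\vartheta/k)\sum_iV_{J_i}$, and $W\overset d=(1+\eta)^{1/\alpha}S$. As for additive stable noise channels (Fahs and Abou-Faycal 2018), mutual information is bounded through the differential entropy $\mathsf h$:
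$$\mathsf I(J;V,W)\le\mathsf h(W)-\mathsf h(S)=\alpha^{-1}\log(1+\eta)\le\eta.$$
By independence of the $J_i$, we have $\sum_i\mathsf I(J_i;\xi_1,\dots,\xi_n)\le n\eta$.

Suppose that $n\eta\le(k\log l)/6$. The binary entropy of $1/4$ plus $\frac14\log(l-1)$ is at most $\frac56\log l$ for $l\ge2$. Fano's inequality, averaged over the blocks, therefore shows that any guess of $J$ is wrong in at least $k/4$ blocks in expectation.

Given $\hat x$, guess in each block the largest coordinate of $\hat x-(1-\vartheta)\mathbf e_1$. A wrong guess forces $|\hat x_j-a_j|\ge\vartheta/(2k)$ for some $j$ in that block, which contributes at least $\eta/(4k)$ to $\Delta(\hat x)$. Consequently,
$$\mathbb E\Delta(\hat x)\ge\mathbb E\,\mathcal E(\hat x)\ge\eta/32\qquad\text{if }\eta\le\min\{1,(k\log l)/(6n)\}.\tag{14}$$
Taking $k=\lfloor s/2\rfloor$, $\vartheta=1$ and a suitable Λ gives the bound $c\min\{1,s/n\}$. This suffices if $\alpha\ge3/2$ or $s\ge n$.

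*Second lower bound.* Let $\alpha<3/2$ and $s<n$. The density $p$ of $S$ satisfies
$$(1+|y|)\,|p'(y)|\le Cp(y),\tag{15}$$
uniformly for $\alpha\in[1,3/2]$. Indeed, rotate the contour in $\pi p(y)=\operatorname{Re}\int_0^\infty e^{ity-t^\alpha}dt$ to $\arg t=\pi/4$ and expand $e^{-t^\alpha}$. Uniformly as $y\to\infty$, this gives
$$\pi p(y)=\Big(\int_0^\infty t^\alpha e^{-t}dt\Big)\sin(\pi\alpha/2)\,y^{-1-\alpha}+O(y^{-1-2\alpha}),\qquad p'(y)=O(y^{-2-\alpha}).$$
Positivity and joint continuity in $(\alpha,y)$ cover bounded $y$.

Let $k=\lfloor s/2\rfloor$ and $t_j(x)=k(x_{2j}-x_{2j-1})$. The image of $\Sigma_s$ under $t$ contains $[-1,1]^k$. For $\tau\le1/2$, let $V_j^\pm$ be independent standard variables, independent of $S$, multiplied by $((1\pm\tau)/(2k))^{1/\alpha}$. Put $A_j=V_j^++V_j^-$ and $B_j=V_j^+-V_j^-$. For $\zeta\in\{-1,1\}^k$, define ξ by
$$\langle x,\xi\rangle=\Big(\sum_ix_i\Big)\Big(S+\sum_j\zeta_jA_j\Big)+\sum_jt_j(x)B_j.$$
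On $\Sigma_s$, the risk is
$$r(x)=1+\frac1k\sum_j\phi(\zeta_jt_j(x)),\qquad\phi(t)=\tfrac{1+\tau}2|1+t|^\alpha+\tfrac{1-\tau}2|1-t|^\alpha.$$
This function φ also underlies lower bounds of Musco et al. (2022) and Li et al. (2023). It is convex and has its minimum in $[-1,1]$. Also $\phi(0)=1$, $\phi'(0)=\alpha\tau$, and $\phi''\le3(\alpha-1)$ on $[-1/2,1/2]$. Hence $v\le2$, and each $j$ with $\zeta_jt_j(x)\ge0$ contributes at least $(c/k)\min\{\tau,\tau^2/(\alpha-1)\}$ to $\Delta(x)$.

Consider two sign vectors that differ only at $j$. The Hellinger distance between the two laws of ξ is at most that between the laws of $(S\pm A_j,|A_j|,B_j)$. Reflecting $A_j$ amounts to exchanging the scales of $V_j^+$ and $V_j^-$. By (15), this changes their joint density by a factor $e^{O(\tau)}$. Given $(|A_j|,B_j)$, the sign of $A_j$ therefore has mean $O(\tau)$. When $|A_j|=a$, the conditional squared Hellinger distance is at most
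$$C\tau^2\int\frac{(p(y-a)-p(y+a))^2}{p(y-a)+p(y+a)}\,dy\le C\tau^2\min\{a^2,1\},$$
again by (15). Its expectation is at most $C\tau^2/k$, by (10) with $x=0$.

With $\tau=c\sqrt{k/n}$, the two laws of the sample are within $1/2$ in total variation. By Assouad's lemma (Tsybakov 2009), for some ζ the expected number of $j$ with $\zeta_jt_j(\hat x)\ge0$ is at least $k/4$. Thus $\mathbb E\,\mathcal E(\hat x)\ge c\rho$. □

For fixed nonsingular Γ, the risk grows quadratically on $\Sigma_s$ (Rachev and Römisch 2002, §5). Theorem 5.3 then gives $\mathbb E|\hat x-x_*|^2=O(1/n)$.

The next result extends the convex aggregation rate of Tsybakov (2003), which corresponds to $\alpha=2$.

**Theorem 5.4.** *Let $X=\Sigma_s$, $s\ge2$, $n\ge1$ and $\alpha\in(1,2]$. Put*
$$\psi=\begin{cases}s/n,&s\le n^{1/\alpha},\\ \min\big\{1,\ \big(n^{-1}\log(es/n^{1/\alpha})\big)^{1-1/\alpha}\big\},&s>n^{1/\alpha}.\end{cases}$$
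*With the supremum taken over α-stable laws satisfying $\max_jr(\mathbf e_j)\le1$,*
$$c\psi\le\inf_{\hat x}\sup_\mu\mathbb E\Delta(\hat x)\le C\psi/(\alpha-1).$$

**Proof.** On $[1,s]$, the function $k^{1-\alpha}$ decreases and $(k/n)\log(es/k)$ increases. Each changes by at most a factor 2 when $k$ doubles. Let $k_*=s$ if $s^\alpha\le n$, and $k_*=1$ if $\log(es)\ge n$. Otherwise let $k_*$ be the point where the two functions agree.

In the last case, $L=\log(es/k_*)$ satisfies $k_*^\alpha L=n$. Hence $L=L_0+\alpha^{-1}\log L$ with $L_0=\log(es/n^{1/\alpha})$, so $L_0\le L\le2L_0$. In all three cases, the smaller of the two functions at $k_*$ has the order ψ.

For the lower bound, apply (14) with $\Lambda=1$, $k=\max\{1,\lfloor k_*/2\rfloor\}$ and ϑ chosen so that $\eta=\min\{k^{1-\alpha},(k\log l)/(6n)\}$. In that construction $r(\mathbf e_j)\le3$, so it remains only to rescale ξ.

The upper bound follows from Theorem 5.3 in the first case and is trivial in the second. In the third case, let $k=\lceil k_*\rceil$, and let $X_k$ be the set of averages of $k$ vertices, with repetition. It has at most $(2es/k)^k$ elements.

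Following Maurey (see Pisier 1981), draw $k$ vertices independently with probabilities $x_*$. Their average is $x_*$ plus $k$ independent centered terms, each of risk at most $Ck^{-\alpha}$. Applying (9) to these terms successively shows that some $x^\circ\in X_k$ has $\Delta(x^\circ)\le Ck^{1-\alpha}$.

Let $\hat x$ maximize $\sum_iw(\langle x,Z_i\rangle)$ over $X_k$. Here $r\le2$ on $X$ after symmetrization. So (13) holds on $X$, without the term $s/n$, for $\beta=c_2(\alpha-1)$. Summing over $X_k$ and using Jensen's inequality gives
$$\mathbb E\Big[\tfrac12c_1\beta n\Delta(\hat x)-\beta\sum_if_{\hat x}(Z_i)\Big]\le\log|X_k|.$$
Also $\mathbb E\sum_if_{\hat x}(Z_i)\le\mathbb E\sum_if_{x^\circ}(Z_i)\le n\Delta(x^\circ)$. The upper bound follows. □

### 5.3. Computation by convex programming

Fix $\alpha_0>1$. In this subsection, constants may depend on $\alpha_0$. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Let $\eta>0$ be a small constant.

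Start from a point $x_0$ minimizing $\sum_i|\langle x,Z_i\rangle|$ over $X$, computed from the first sample. A step from $x$ uses $N$ fresh observations. If $M(x)=0$, keep $x$. Otherwise divide these observations by $M(x)$, put
$$\ell_u(z)=w(\langle x,z\rangle)\big[\eta\langle u,z\rangle\sin\langle x,z\rangle+H(\langle u,z\rangle)\big],$$
and let $\hat u$ minimize the convex function $L_N(u)=N^{-1}\sum_i\ell_u(Z_i)$ over $X-x$. Set $x^+=x+\hat u$ if $M(x+\hat u)\le56M(x)$, and $x^+=x$ otherwise.

When $X$ is a polytope, the start is a linear program and each step is a convex quadratic program.

**Theorem 5.5.** *Let $X$ be compact and convex. With $O(\log(2+n/s))$ steps and batch sizes depending only on $n$, $s$ and $\alpha_0$, the final point satisfies*
$$\mathbb E\,\mathcal E(\hat x)\le C(\alpha_0)\,s/n$$
*for every α-stable law with $\alpha\in[\alpha_0,2]$.*

**Proof.** Assume that $n/s$ is large, and work on $\Omega_0$. Consider one step with $N\ge s$, conditionally on all earlier data. If $M(x)=0$, then $x$ is optimal. Otherwise use units in which $M(x)=1$, so that $1/8\le\|x\|\le2$. Write $\gamma(u)=\gamma(x,u)$, $Y=\langle x,Z\rangle$ and $U=\langle u,Z\rangle$.

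*Moments of the loss.* If $G'$ is normal with mean and variance 1, then $w(y)\sin y=\mathbb E\sin(G'y)$. Differentiating the characteristic function gives
$$\mathbb E[w(Y)U\sin Y]=\kappa\langle\nabla r(x),u\rangle,\qquad\kappa=\mathbb E\big[\chi(G')e^{-|G'|^\alpha r(x)}\big]\in[c,2].$$
The lower bound on κ holds because the density of $G'$ is larger at $t>0$ than at $-t$. Put $L(u)=\eta\kappa\langle\nabla r(x),u\rangle$.

Applying (10) to $u/t$ gives $\mathbb E[w(Y)\mathbf 1\{|U|>t\}]\le Ct^{-\alpha}\gamma(u)$ for $t\ge1$. Hence
$$\mathbb E[w(Y)(|U|-1)_+]\le\mathbb E[w(Y)H(U)]\le C_2\gamma(u).\tag{16}$$
Let $\bar U$ be $U$ clipped to $[-1,1]$. For $\eta\le1/2$,
$$\ell_u\ge\bar\ell:=w(Y)[\eta\bar U\sin Y+\bar U^2/2],\qquad\bar\ell^{\,2}\le w(Y)\bar U^2\le1.$$
By (10), $\mathbb E[w(Y)\bar U^2]\ge12c_3\gamma(u)$ whenever $\gamma(u)\le2$, for some $c_3\in(0,1]$. Fix $\eta=c_3/\max\{C_2,320\}$. Using (16) and $e^{-t}\le1-t+t^2$ for $|t|\le1$, we obtain
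$$\mathbb Ee^{-\ell_u/4}\le\exp\big(-\tfrac14(L(u)+2c_3\gamma(u))\big)\qquad\text{if }\gamma(u)\le2.\tag{17}$$

*A uniform lower bound.* All functions involved depend only on the projection of $u$ onto the span of the support of Γ. We take volumes in this span. Let $B=\{u':\gamma(u')\le s/N\}$ and
$$I=\int_{\gamma\le2}\exp\big(\tfrac N4(L+c_3\gamma-L_N)\big).$$
By (8), (12) and (17), $\mathbb EI\le C^s\operatorname{vol}B$.

If $\gamma(u)\le1$ and $u'\in B$, then (8) gives
$$\gamma(u)/8-s/(4N)\le\gamma((u+u')/2)\le2.$$
Restrict the integral $I$ to $(u+B)/2$. Jensen's inequality, convexity of $L_N$ and symmetry of $B$ yield
$$L_N(u)\ge L(u)+c_3\gamma(u)/4-W\qquad\text{for all }u\text{ with }\gamma(u)\le1,\tag{18}$$
where
$$W=\frac1{\operatorname{vol}B}\int_BL_N+\frac{c_3s}{2N}+\frac8N\log\Big(1+\frac{2^sI}{\operatorname{vol}B}\Big).$$
The linear part of $L_N$ integrates to zero over $B$. Thus $W\ge0$, and $\mathbb EW\le Cs/N$ by (16).

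*Progress in one step.* If $\gamma(u)\le1$, then $\|u\|\le5$ and $|L(u)|\le40\eta\le c_3/8$. Suppose that $W<c_3/8$. Then (18) makes $L_N$ positive on $\{\gamma=1\}$. Since $L_N$ is convex and $L_N(\hat u)\le L_N(0)=0$, we get $\gamma(\hat u)<1$. Hence $\|x+\hat u\|\le7$, and the step is accepted.

For $\lambda\in(0,1)$, put $u_*=\lambda(x_*-x)$. By (9), (18) and $L_N(\hat u)\le L_N(u_*)$,
$$\eta\kappa\,(r(x^+)-r(x))\le L_N(u_*)+CW.\tag{19}$$
This also holds when $W\ge c_3/8$, because always $\|x^+\|\le112$ and $L_N\ge-1$.

Let $D=\langle\nabla r(x),x-x_*\rangle$. By (9), $D\ge(\alpha-1)\gamma(x_*-x)/4$. For sufficiently small $\lambda=\lambda(\alpha_0)$, (8) and (16) give
$$\mathbb EL_N(u_*)\le-\lambda\eta\kappa D+C_2\lambda^\alpha\gamma(x_*-x)\le-\lambda\eta\kappa D/2.$$
Hölder's inequality and convexity give
$$D\ge\alpha\|x\|^{\alpha-1}(\|x\|-\|x_*\|),\qquad r(x^+)-r(x)\ge\alpha\|x\|^{\alpha-1}(\|x^+\|-\|x\|).$$
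Taking expectations in (19), we conclude that
$$\mathbb E\|x^+\|-\|x_*\|\le(1-\lambda/2)(\|x\|-\|x_*\|)+C(s/N)\|x\|.\tag{20}$$
This inequality is homogeneous, so it also holds in the original units.

*Iteration.* Put $\vartheta=(1-\lambda/4)^{1/2}$, and let $k$ be the least integer with $\vartheta^{2k}\le s/n$. Use batches of sizes $N_i=\lfloor(1-\vartheta)\vartheta^{k-i}n\rfloor$ for $i=1,\dots,k$. Their sum is at most $n$, and $N_i/s\ge c\sqrt{n/s}$ is large. For $d_i=\mathbb E[(\|x_i\|-\|x_*\|)\mathbf 1_{\Omega_0}]$, (20) gives
$$d_i\le\vartheta^2d_{i-1}+C\vartheta^{i-k}(s/n)\|x_*\|.$$
On $\Omega_0$, we have $\|x_0\|\le2M(x_0)\le(4/n)\sum_i|\langle x_*,Z_i\rangle|$, where the sum runs over the first sample. So $d_0\le C\|x_*\|$, and summation gives $d_k\le C(s/n)\|x_*\|$.

If $v=0$, then $x_k$ is optimal almost surely on $\Omega_0$. Otherwise use $\mathcal E(x)\le2(\|x\|-\|x_*\|)/\|x_*\|$. The complement of $\Omega_0$ contributes at most $Cs/n$. □
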